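\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\spr}{spr}

\begin{document}
\title{How Often Must Parity Be Enforced?\\ A Sharp Lower Bound for a Labor Market in Which Equality Is Unstable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu and Chen argue that statistical parity in entry-level hiring equalizes group reputations and can then be retired. We determine how far the constraint can be relaxed in a reduced form of their labor market, with the wage at its cap and reputation an average of the last $m$ periods' outcomes. Suppose that the dynamics under parity contract, and that a small reputation gap passes into outcomes with gain $a<1$ under parity and gain $b>1$ under group-blind hiring. We prove that every policy that closes an initial gap, without ever over-representing the disadvantaged group, must enforce parity for a long-run share of time of at least
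\[
f^*=\frac{\log\lambda(b)}{\log\lambda(b)-\log\lambda(a)},\qquad\text{where }\ \lambda(k)^{-1}+\dots+\lambda(k)^{-m}=m/k .
\]
The bound covers adaptive policies and partial quotas, the latter counted in proportion to their strength. A fixed calendar attains it. For $m\ge2$, it is attained only by policies that asymptotically alternate ever longer campaigns with ever longer pauses. The proof rests on a new inequality for moving averages: among companion matrices whose first rows are constant and positive, the spectral radius of a product is at least the product of the spectral radii.
\end{abstract}

\section{Introduction}

Part of the appeal of a fairness intervention is the prospect that it will end. If unequal outcomes come from a feedback loop, and not from any difference between groups, then one may hope to break the loop once and leave the market alone afterward. Hu and Chen \cite{hu} give this hope a concrete form. In their labor market, a group's recent job performance forms its reputation, and reputation sets the cost at which its younger members acquire skills. They argue that requiring statistical parity at the point of entry drives the groups to a common steady-state. At that state an unconstrained firm hires proportionally of its own accord, so the requirement appears to have made itself unnecessary.

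A market approaches this state, however, without arriving at it. Whenever the constraint is lifted some gap remains, and its fate depends on the unconstrained dynamics. Under parity, a lower reputation reduces the qualifications of those who are hired. Under group-blind hiring, it reduces their number. The second channel can amplify a gap that the first one damps, and the constraint must then be brought back again and again. The length of the intervention becomes a matter of the \emph{share} of time for which it is in force.

How small can that share be? A regulator might enforce parity in alternate years, audit at random, phase a quota out, or step in when a measured disparity crosses a trigger. If reputation recorded only the last period, the order of these actions would be immaterial near equality, because their effects would multiply. Hu and Chen's reputation is a moving average. Each outcome is remembered for $m$ periods and then dropped, so the effects of different periods do not commute. A well-timed schedule could conceivably exploit the moments at which old disparities leave the record.

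We show that no schedule can. With the wage fixed, with parity contracting, and with equality unstable under group-blind hiring, we compute the least enforcement share exactly, among all policies whose quotas go no further than parity. The result holds for every memory length and every pair of gains $0<a<1<b$, and every such pair arises from explicit cost and effort functions. The share increases strictly with the length of memory. For example, when $a=1/10$ and $b=10$, parity is needed half of the time if reputations last one period, and about $73\%$ of the time if they last very long.

The main step is an inequality that makes no reference to labor markets. If each term of a positive sequence is a time-varying multiple of the average of the previous $m$ terms, then the sequence grows, up to a constant, at least as fast as the product of the growth factors that the multipliers would produce if each were held fixed. This depends on the shape of the memory that Hu and Chen chose. It fails for a decreasing set of weights on just three periods.

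Section 2 sets out the model and the class of policies. Section 3 states the inequality and the exact share, and compares the share across memory lengths and styles of enforcement. Section 4 discusses the scope of the results. Proofs are in the Appendix.

\subsection{Related Work}

That affirmative action may need to be permanent is an old concern. Coate and Loury \cite{coate} show that a quota can sustain the stereotypes it is meant to remove, and Bowles, Loury, and Sethi \cite{bowles} show that spillovers in skill acquisition can make group equality unstable. In algorithmic fairness, Mouzannar, Ohannessian, and Srebro \cite{mouzannar} and Zhang et al.\ \cite{zhang} give conditions under which constrained and unconstrained selection lead to equal qualifications. These works compare regimes that are held fixed. We take the possibility of instability from them and ask for the least amount of enforcement that overcomes it.

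Our problem is also one of switching between a stable and an unstable system. It is known that slow switching is stabilizing if the stable mode is active for a large enough share of time \cite{zhai}, and our optimal calendar uses that idea. In the other direction, the arithmetic--geometric mean inequality, or Kingman's convexity theorem \cite{kingman}, yields the necessary share $\log b/\log(b/a)$. This is the best lower bound we know how to obtain from earlier work. It meets the slow-switching share only when $m=1$, and it can be close to $0$ while that share is close to $1$. We close this gap. For general pairs of matrices, the smallest growth rate of products is not even computable \cite{tsitsiklis}.

The closest results on how switching speed affects growth come from population biology. Monmarch\'e, Schreiber, and Strickler \cite{monmarche} expand the growth rate of a positive switched system in the slow and fast limits. For a two-stage population with fluctuating births, their expansions and computations indicate that slower switching lowers growth. In other models it raises growth \cite{katriel,monmarche}. Our inequality is non-asymptotic and holds for every window length and every positive sequence of multipliers. Finally, ratios of a term to the sum of $m$ adjacent terms are the summands in the Shapiro--Diananda cyclic inequalities \cite{sadov,sheremet}. Those bound from below the average multiplier that can sustain a sequence. We need a bound in the opposite direction, on the multipliers that are compatible with its decay.

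\section{Model}

We use the dual labor market of \cite{hu}, in which workers pass through a Temporary Labor Market (TLM) into a Permanent Labor Market (PLM). As in the recursion of Hu and Chen's first theorem, each period's outcomes are determined by the hiring thresholds of a single period. As in their second theorem, the wage stands at its cap $\bar w$.

\subsection{General Setup}

A continuum of workers is divided into groups $\mu\in\{B,W\}$ with positive population shares $\sigma_B+\sigma_W=1$. Ability $\theta$ has the same distribution $F$ in both. Let $g^\mu_t$ be the proportion of all members of group $\mu$ who produce good outcomes in skilled jobs in period $t$. The group's reputation is
\[
\pi^\mu_t=\frac1m\sum_{j=1}^m g^\mu_{t-j}.
\]
The window length $m$ corresponds to $\tau+1$ in \cite{hu}. We normalize reputation as a proportion of the group, following the verbal definition given there. An initial history specifies $g^\mu_t\in[0,1]$ for $1-m\le t\le0$. Group $B$ starts behind: writing $\Delta_t=g^W_t-g^B_t$, we have $\delta:=\min_{1-m\le t\le0}\Delta_t>0$.

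\subsection{Temporary Labor Market}

Firms admit a fraction $\ell\in(0,1)$ of all workers by setting investment thresholds. A worker meets the threshold $\eta$ if her cost $c_\pi(\theta,\eta)$ is at most $\bar w$. Cost rises with $\eta$ and falls with ability and with group reputation $\pi$. The threshold $H(\pi,s)$ that admits a fraction $s$ of a group therefore solves
\[
c_\pi\big(F^{-1}(1-s),H(\pi,s)\big)=\bar w .
\]

\begin{assumption}\label{as:H}
The function $H$ is continuously differentiable on $[0,1]\times(0,1)$, its partial derivatives satisfy $H_\pi>0>H_s$, and each $H(\pi,\cdot)$ has range $(0,\infty)$.
\end{assumption}

\emph{Statistical parity} admits the fraction $\ell$ of each group. \emph{Group-blind hiring} uses one threshold for everyone. Its admission rates $\hat s^B,\hat s^W$ are the unique solution of
\[
H(\pi^B,\hat s^B)=H(\pi^W,\hat s^W),\qquad \sigma_B\hat s^B+\sigma_W\hat s^W=\ell,
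\]
and they are continuously differentiable in the reputations by the implicit function theorem.

In each period a regulator selects an \emph{enforcement intensity} $u_t\in[0,1]$, which results in
\[
s^\mu_t=u_t\ell+(1-u_t)\hat s^\mu_t,\qquad \eta^\mu_t=H(\pi^\mu_t,s^\mu_t).
\]
Thus $u_t=1$ is parity, $u_t=0$ is group-blind hiring, and intermediate values are partial quotas. While $B$ is behind, these are exactly the threshold rules that fill the $\ell$ places and neither hold $B$ to a higher standard than $W$ nor over-represent it. A \emph{policy} may choose $u_t$ using the entire history, full knowledge of the market, and randomization. Our lower bounds hold for each realized sequence. A \emph{calendar} is a sequence $u_t\in\{0,1\}$ fixed in advance.

\subsection{Permanent Labor Market}

A worker who invested $\eta$ is qualified with probability $\gamma(\eta)$. We take the effort rule of \cite{hu} as given. A worker of status $\rho\in\{Q,U\}$ exerts high effort if its cost $e_\rho(\theta)$ is at most $\bar w(p_H-p_\rho)$. Her probability $P_\rho(\theta)$ of a good outcome is then $p_H$, and otherwise it is $p_\rho$. Hence $g^\mu_t=G(s^\mu_t,\eta^\mu_t)$, where
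\[
G(s,\eta)=\int_{\theta\ge F^{-1}(1-s)}\big[\gamma(\eta)P_Q(\theta)+(1-\gamma(\eta))P_U(\theta)\big]\,dF(\theta).
\]
Under parity, each group follows $g^\mu_t=\Phi(\pi^\mu_t)$ with $\Phi(\pi)=G(\ell,H(\pi,\ell))$. Hu and Chen's convergence argument rests on this feedback being a contraction, and we grant that premise.

\begin{assumption}\label{as:G}
The function $G$ takes values in $(0,1)$ and is continuous and strictly increasing in both arguments. The map $\Phi$ is a contraction of $[0,1]$, with fixed point $\tilde\pi$. Near $(\ell,H(\tilde\pi,\ell))$, the function $G$ is continuously differentiable with positive partial derivatives.
\end{assumption}

Both assumptions are in force from here on. The \emph{parity gain} and the \emph{group-blind gain} are
\[
a=G_\eta H_\pi\in(0,1),\qquad b=G_sH_\pi/|H_s|,
\]
with derivatives taken at the symmetric steady-state. A policy \emph{equalizes} if $\pi^W_t-\pi^B_t\to0$. Its \emph{enforcement share} through period $T$ is $\bar u_T=\frac1T\sum_{t=1}^Tu_t$.

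\begin{table}[ht]
\centering\small
\caption{Notation}
\begin{tabular}{l|l}
Symbol & Meaning\\ \hline
$m$ & number of periods that a reputation records\\
$g^\mu_t,\ \pi^\mu_t$ & outcomes and reputation of group $\mu$\\
$\Delta_t$ & outcome gap $g^W_t-g^B_t$\\
$H(\pi,s)$ & threshold admitting a fraction $s$ of a group\\
$G(s,\eta)$ & good outcomes at admission rate $s$ and investment $\eta$\\
$u_t,\ \bar u_T$ & enforcement intensity and its time average\\
$a,\ b,\ k_t$ & gain under parity, under group-blind hiring, and in period $t$\\
$\lambda(k),\ r(k)$ & growth factor at constant gain $k$, and its logarithm
\end{tabular}
\end{table}

\section{Results}

\subsection{Enforcement Schedules and Long-term Equality}

We first describe how the gap evolves. Define the realized gain $k_t$ by
\begin{equation}\label{eq:gap}
\Delta_t=k_t\,(\pi^W_t-\pi^B_t)=\frac{k_t}{m}\sum_{j=1}^m\Delta_{t-j}.
\end{equation}

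\begin{prop}\label{prop:gap}
Under every policy, $\Delta_t>0$ and $k_t>0$ for all $t\ge1$. For each $\zeta>0$ there is a $d>0$, independent of the policy, such that $\limsup_t(\pi^W_t-\pi^B_t)\le d$ implies
\[
\limsup_t\big|k_t-\big(u_ta+(1-u_t)b\big)\big|\le\zeta .
\]
\end{prop}

If $b<1$, the symmetric steady-state is locally stable without the constraint, and a finite intervention suffices, as Hu and Chen envision. But contraction under parity does not imply $b<1$.

\begin{prop}\label{prop:ex}
For all $0<a<1<b$ there is a market satisfying Assumptions \ref{as:H} and \ref{as:G} whose gains are $a$ and $b$.
\end{prop}

If the gain in \eqref{eq:gap} were held at $k$, the gap would grow by the factor $\lambda(k)$ per period, where $\lambda(k)$ is the unique positive solution of
\[
\lambda^{-1}+\dots+\lambda^{-m}=m/k .
\]
Put $r(k)=\log\lambda(k)$. This function is increasing, and $r(1)=0$. When the gain varies, the gap may grow by less than $\lambda(k_t)$ in period $t$. Our central result is that these shortfalls cannot accumulate.

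\begin{theorem}\label{thm:ineq}
Let $m,n\ge1$ and $k_1,\dots,k_n>0$. Let $x_t=1$ for $1-m\le t\le0$, and let $x_t=\frac{k_t}{m}\sum_{j=1}^mx_{t-j}$ for $1\le t\le n$. Then
\begin{equation}\label{eq:main}
Z:=\sum_{i=0}^{m-1}(m-i)\,x_{n-i}\ \ge\ \prod_{t=1}^n\lambda(k_t).
\end{equation}
Consequently, if $C(k)$ is the $m\times m$ matrix with first row $(k/m,\dots,k/m)$, ones on the subdiagonal, and zeros elsewhere, then spectral radii satisfy
\[
\spr\big(C(k_n)\cdots C(k_1)\big)\ \ge\ \prod_{t=1}^n\spr C(k_t).
\]
\end{theorem}

To see the idea, weaken the right side of \eqref{eq:main} by a parameter, just enough that the inequality holds for all sequences of length $n$ with gains above a fixed floor, and take a sequence for which it is tight. Its first-order conditions, combined with an averaging argument, identify a period that can be \emph{repeated} to give a sequence of length $n+1$ that requires more weakening. The required increase is of order at least $1/n$. These increases have an infinite sum, whereas a bounded amount of weakening works for all lengths. So no weakening was needed in the first place.

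Applied to the realized gains, the theorem bounds the gap at every date, with no linearization. Since $\Delta_t\ge\delta x_t$ by induction, every policy satisfies
\begin{equation}\label{eq:floor}
1\ \ge\ \pi^W_{T+1}-\pi^B_{T+1}\ \ge\ \frac{\delta}{m^2}\,Z\ \ge\ \frac{\delta}{m^2}\prod_{t=1}^T\lambda(k_t),
\end{equation}
where $Z$ is formed from $k_1,\dots,k_T$. This leads to the exact amount of enforcement that equality requires.

\begin{theorem}\label{thm:share}
Suppose that Assumptions \ref{as:H} and \ref{as:G} hold, that $b>1$, and that group $B$ starts behind. Let
\[
f^*=\frac{r(b)}{r(b)-r(a)}\in(0,1).
\]
\begin{enumerate}
\item[(i)] Every equalizing policy has $\liminf_T\bar u_T\ge f^*$. More strongly, for each $\zeta>0$ there is a $d>0$ such that every policy with $\limsup_t(\pi^W_t-\pi^B_t)\le d$ has $\liminf_T\bar u_T\ge f^*-\zeta$.
\item[(ii)] There is a calendar with $\bar u_T\to f^*$ under which both reputations converge to $\tilde\pi$ from every initial history.
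\item[(iii)] If $m\ge2$, every equalizing policy with $\bar u_T\to f^*$ satisfies
\[
\frac1T\sum_{t=1}^Tu_t(1-u_t)\to0\qquad\text{and}\qquad\frac1T\sum_{t=1}^T|u_{t+1}-u_t|\to0 .
\]
\end{enumerate}
\end{theorem}

Part (i) shows that settling for approximate equality saves little. Together with part (ii), it shows that a regulator who knows the market gains nothing, in long-run share, from monitoring the gap. Part (iii) describes the optimal policies: they are almost always nearly fully on or nearly fully off, and they change with vanishing frequency. In particular, when $m\ge2$, neither a periodic calendar nor independent random audits at a fixed rate can be optimal.

\subsection{Comparative Statics with Memory and Steady Quotas}

The gains $a$ and $b$ do not depend on $m$, so we can vary the length of memory while holding the rest of the market fixed. We also compare campaigns with a partial quota of constant intensity.

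\begin{theorem}\label{thm:memory}
Fix $0<a<1<b$, and write $f^*_m$ for the share in Theorem \ref{thm:share}. Then
\[
\frac{\log b}{\log(b/a)}=f^*_1<f^*_2<f^*_3<\cdots,\qquad \lim_{m\to\infty}f^*_m=\frac{R(b)}{R(b)-R(a)}\ \ge\ \frac{b-1}{b-1+2\log(1/a)},
\]
where $R(k)$ solves $\int_0^1e^{-Rx}\,dx=1/k$. A constant intensity $u$ equalizes only if $u\ge(b-1)/(b-a)$, which is strictly greater than every $f^*_m$.
\end{theorem}

Longer memory slows both the recovery under parity and the relapse without it, but it slows the recovery more. Table \ref{tab:values} gives some values. The effect can be extreme. If $a=b^{-K}$, then $f^*_1=1/(K+1)$, while the long-memory share tends to $1$ as $b\to\infty$ with $K$ fixed.

\begin{table}[ht]
\centering\small
\caption{Enforcement required for equality}\label{tab:values}
\begin{tabular}{c|ccc|c}
$(a,b)$ & $f^*_1$ & $f^*_2$ & $\lim_m f^*_m$ & $(b-1)/(b-a)$\\ \hline
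$(1/2,\,2)$ & $0.50$ & $0.52$ & $0.56$ & $0.67$\\
$(1/10,\,10)$ & $0.50$ & $0.56$ & $0.73$ & $0.91$
\end{tabular}
\end{table}

The shape of memory matters as well. Theorem \ref{thm:ineq} extends, up to a constant factor, to weights proportional to $q^j$ on the lags $j=1,\dots,m$, by passing to the sequence $q^{-t}x_t$. It does not extend to all decreasing weights. Consider
\[
x_t=k_t\big(\tfrac34x_{t-1}+\tfrac18x_{t-2}+\tfrac18x_{t-3}\big),\qquad a=\tfrac13,\quad b=\tfrac{64}{27}.
\]
The constant-gain growth factors are $1/2$ and $2$, so long campaigns break even at share $1/2$. Now alternate the two gains, and try the values $1$ in the $a$-periods and $3$ in the $b$-periods. The recursion returns $11/12<1$ and $80/27<3$. By comparison, every positive solution decays geometrically. With these weights, timing does help the regulator.

\section{Discussion}

A constraint that is slack at a steady-state may still be what keeps the market near it. In the model studied here, the gain $b$ of group-blind hiring decides whether parity can be retired. When $b>1$, the most that can be salvaged of a short-term intervention is a recurring one, in force for the share $f^*$ of time. A shrinking gap under enforcement is evidence about $a$ and does not settle the value of $b$. A sunset clause based only on the observed gap can therefore be premature, however small that gap has become.

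Three restrictions should be kept in view. First, we exclude policies that over-represent the disadvantaged group. These can reverse the sign of the gap, and our bound does not apply to them. Second, the model has no noise. The ever longer pauses of an optimal calendar rely on ever smaller residual gaps, so $f^*$ is best read as a benchmark for an idealized market. Third, the wage is fixed. The lower bound for policies that converge to the steady-state survives a moving wage that also converges, as we note in the Appendix, but we have not proved that it is attained in that setting.

It would be useful to know which forms of collective memory make timing irrelevant. Equal and geometric weights do, and the example of Section 3.2 does not. We do not know whether all log-concave weights do.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:gap}}

\emph{Positivity.} Suppose $\pi^W_t>\pi^B_t$. Then $\hat s^W_t>\ell>\hat s^B_t$, so $s^W_t\ge s^B_t$, strictly unless $u_t=1$. Also $s^W_t\le\hat s^W_t$ and $s^B_t\ge\hat s^B_t$, so $\eta^W_t\ge\eta^B_t$, strictly unless $u_t=0$. Since $G$ is strictly increasing in both arguments, $\Delta_t>0$. The first claim follows by induction.

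\emph{A small gap places the market near $\tilde\pi$.} The quantity $g^\mu-\Phi(\pi^\mu)$ is a continuous function of $(\pi^B,\pi^W,u)\in[0,1]^3$ that vanishes when $\pi^B=\pi^W$. Its absolute value is therefore at most $\omega(|\pi^W-\pi^B|)$ for a nondecreasing $\omega$ with $\omega(0+)=0$. Let $L<1$ be the contraction constant of $\Phi$, and let $D=\limsup_t|g^\mu_t-\tilde\pi|$. If $\limsup_t(\pi^W_t-\pi^B_t)\le d$, then $D\le LD+\omega(2d)$. Hence $\limsup_t|\pi^\mu_t-\tilde\pi|\le\omega(2d)/(1-L)$.

\emph{The gain near $\tilde\pi$.} Write $[v]=v^W-v^B$. Let $o(1)$ denote terms that vanish, uniformly in $u$, as both reputations approach $\tilde\pi$. The mean value theorem, applied to the group-blind condition, gives $[\hat s]=(H_\pi/|H_s|+o(1))[\pi]$. We have $[s]=(1-u)[\hat s]$. Two further applications give
\begin{align*}
[\eta]&=(H_\pi+o(1))[\pi]+(H_s+o(1))[s]=(uH_\pi+o(1))[\pi],\\
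[g]&=(G_s+o(1))[s]+(G_\eta+o(1))[\eta]=\big((1-u)b+ua+o(1)\big)[\pi].
\end{align*}
Together with the previous step, this proves the second claim. \qed

\subsection*{Proof of Proposition \ref{prop:ex}}

Let $\theta$ be uniform on $(0,1)$, let $\ell=1/2$, and let $(p_U,p_Q,p_H)=(\frac14,\frac12,\frac34)$. With $\beta=32b/3$ and $\nu=2a/b$, set
\[
c_\pi(\theta,\eta)=\bar w\,\eta\,\frac{1-\theta}{\theta}\,e^{-\beta(\pi-7/32)},\qquad\gamma(\eta)=\frac{\eta^\nu}{1+\eta^\nu},
\]
and take $e_Q(\theta)=\bar w(1-\theta)$ and $e_U(\theta)=\bar w(2-\theta)$. Qualified workers exert high effort when $\theta\ge3/4$, and unqualified workers never do. Thus
\[
H(\pi,s)=\frac{1-s}{s}\,e^{\beta(\pi-7/32)},\qquad G(s,\eta)=\frac s4+\frac{\gamma(\eta)}4\big(s+\min\{s,\tfrac14\}\big).
\]
The map $\Phi(\pi)=\frac18+\frac3{16}\big(1+e^{-\nu\beta(\pi-7/32)}\big)^{-1}$ fixes $7/32$. Its slope is greatest there, where it equals $3\nu\beta/64=a<1$. Both assumptions hold. At the steady-state, $G_s=3/8$, $H_\pi=\beta$, and $H_s=-4$, so the group-blind gain is $3\beta/32=b$. \qed

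\subsection*{Proof of Theorem \ref{thm:ineq}}

The argument is self-contained. Deforming an inequality until it first becomes tight is in the spirit of the sliding method \cite{berestycki}, and testing a partition function by an insertion is familiar from statistical mechanics \cite{widom}.

Put $A_t=m/k_t$, and call $A=(A_1,\dots,A_n)$ a \emph{word} with \emph{letters} $A_t$. For $v>0$, let $\Lambda(v)$ be the positive solution of $\sum_{j=1}^m\lambda^{-j}=v$, so that $\lambda(k_t)=\Lambda(A_t)$. Let $M(\lambda)=\sum_{j=1}^mj\lambda^{-j}$. Differentiation and telescoping give, for $\lambda=\Lambda(v)$,
\begin{equation}\label{eq:M}
(\log\Lambda)'(v)=-\frac1{M(\lambda)},\qquad(\lambda-1)M(\lambda)=1+v-(m+1)\lambda^{-m}.
\end{equation}
Comparing term by term also gives $M(\lambda)\ge v$ and $\lambda M(\lambda)\le1+mv$.

\medskip\noindent\emph{Step 1: Changing or repeating a letter.}
We have $A_tx_t=\sum_{j=1}^mx_{t-j}$. Define a backward sequence by $y_t=1$ for $n<t\le n+m$, and by $A_ty_t=\sum_{j=1}^my_{t+j}$ for $1\le t\le n$. For every $t\in\{0,\dots,n\}$,
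\begin{equation}\label{eq:cut}
Z=\sum_{\substack{i\le t<j\\ j-i\le m}}x_iy_j .
\end{equation}
Indeed, this is the definition of $Z$ when $t=n$, and the sums at $t$ and $t-1$ differ by $x_t\sum_{j=1}^my_{t+j}-y_t\sum_{j=1}^mx_{t-j}=0$. Put
\[
z_t=\frac{x_ty_t}{Z}\quad(1\le t\le n),\qquad h_t=\frac{x_{t-m}y_t}{Z}\quad(1\le t\le n+m).
\]
For $1\le t\le n$, let $\bar h_t$ and $\hat h_t$ be the arithmetic and geometric means of the $m+1$ numbers $h_t,\dots,h_{t+m}$.

In \eqref{eq:cut}, only the terms with $i=t$ depend on $A_t$. They sum to $A_t^{-1}(\sum_jx_{t-j})(\sum_jy_{t+j})$, and neither bracket depends on $A_t$. Hence
\begin{equation}\label{eq:deriv}
\frac{\partial\log Z}{\partial A_t}=-z_t .
\end{equation}

Let $Z^{(t)}$ be the value of $Z$ for the word $(A_1,\dots,A_t,A_t,\dots,A_n)$ in which letter $t$ is repeated. The forward sequence of this word agrees with $x$ through position $t$. Its backward sequence at position $j+1$ equals $y_j$ for $j\ge t$. Applying \eqref{eq:cut} between the two copies gives
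\[
Z^{(t)}=\sum_{\substack{i\le t\le j\\ j-i\le m-1}}x_iy_j .
\]
If the pairs with $j-i=m$ were included, this sum would be $Z+(1+A_t)x_ty_t$. Those pairs contribute $(m+1)\bar h_tZ$. Therefore
\begin{equation}\label{eq:dup}
\frac{Z^{(t)}}{Z}=1+(1+A_t)z_t-(m+1)\bar h_t .
\end{equation}

\medskip\noindent\emph{Step 2: A product bound.}
Fix $i\in\{0,\dots,m\}$. Because the boundary values of $x$ and $y$ equal $1$,
\[
\prod_{t=1}^nx_{t+i-m}=\frac{\prod_{t=1}^nx_t}{\prod_{t=n-m+i+1}^{n}x_t},\qquad\prod_{t=1}^ny_{t+i}=\frac{\prod_{t=1}^ny_t}{\prod_{t=1}^{i}y_t}.
\]
The two denominators have $m$ factors in total. Each factor is at most $Z$, by \eqref{eq:cut} at $t=n$ or at $t=0$. So $\prod_th_{t+i}\ge Z^{-m}\prod_tz_t$. Taking the geometric mean over $i$ yields
\begin{equation}\label{eq:prod}
\prod_{t=1}^n\bar h_t\ \ge\ \prod_{t=1}^n\hat h_t\ \ge\ Z^{-m}\prod_{t=1}^nz_t .
\end{equation}

\medskip\noindent\emph{Step 3: A worst word.}
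Suppose that some word violates \eqref{eq:main}. Fix $A^+\ge m$ at least as large as all its letters, and from now on consider words with letters in $(0,A^+]$. Let $\varepsilon(A)$ be the least $\varepsilon\ge0$ such that
\[
Z\ge\prod_t\Lambda(A_t+\varepsilon).
\]
The right side is continuous and decreases strictly to $0$ in $\varepsilon$. So $\varepsilon(A)$ is well defined and continuous in $A$, and equality holds at $\varepsilon(A)$ whenever $\varepsilon(A)>0$. Since $Z\ge x_n\ge\prod_tA_t^{-1}\ge(A^+)^{-n}$, words of all lengths satisfy
\[
\varepsilon(A)\le\varepsilon^+:=\sum_{j=1}^m(A^+)^j .
\]
Let $\varepsilon_n$ be the supremum of $\varepsilon(A)$ over words of length $n$. By hypothesis some $\varepsilon_n$ is positive.

Take any $n$ with $\varepsilon:=\varepsilon_n>0$. A word of length $n$ with $\varepsilon(A)\ge\varepsilon/2$ satisfies $\prod_tA_t^{-1}\le Z\le\Lambda(\varepsilon/2)^n$, so its letters are bounded away from $0$. These words form a compact set, and the supremum is attained. Fix a word that attains it, and write $\lambda_t=\Lambda(A_t+\varepsilon)$ and $M_t=M(\lambda_t)$.

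The function $\log Z-\sum_t\log\Lambda(A_t+\varepsilon)$ is nonnegative on $(0,A^+]^n$ and vanishes at this word. By \eqref{eq:M} and \eqref{eq:deriv}, its partial derivative in $A_t$ is $1/M_t-z_t$. Hence
\begin{equation}\label{eq:foc}
z_t=1/M_t\ \text{ if }A_t<A^+,\qquad z_t\ge1/M_t\ \text{ if }A_t=A^+ .
\end{equation}

\medskip\noindent\emph{Step 4: A longer word is worse.}
Since $Z=\prod_t\lambda_t$, inequality \eqref{eq:prod} provides a position $t$ with $\bar h_t\ge z_t\lambda_t^{-m}$. At this position, \eqref{eq:dup} and \eqref{eq:M} give
\[
\frac{Z^{(t)}}Z\le1+z_t\big[1+A_t-(m+1)\lambda_t^{-m}\big]=1+z_t\big[(\lambda_t-1)M_t-\varepsilon\big]\le\lambda_t-\frac{\varepsilon}{M_t}.
\]
The last step uses \eqref{eq:foc}. It is an equality if $A_t<A^+$. If $A_t=A^+\ge m$, then $\lambda_t<1$, so the bracket is negative and $z_t\ge1/M_t$ suffices.

Let $K=1+m(A^++\varepsilon^+)$, so that $\lambda_tM_t\le K$. The word $A'$ obtained by repeating letter $t$ then satisfies
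\[
Z^{(t)}\le e^{-\varepsilon/K}\prod_{i=1}^{n+1}\Lambda(A'_i+\varepsilon).
\]
For $v\ge\varepsilon$ we have $|(\log\Lambda)'(v)|\le1/\varepsilon$. So raising the parameter from $\varepsilon$ to $\varepsilon+d$ lowers the logarithm of this product by at most $(n+1)d/\varepsilon$. It follows that
\[
\varepsilon_{n+1}\ \ge\ \varepsilon(A')\ \ge\ \varepsilon_n+\frac{\varepsilon_n^2}{K(n+1)} .
\]
This holds whenever $\varepsilon_n>0$, and $K$ does not depend on $n$. Since the harmonic series diverges, $\varepsilon_n\to\infty$. This contradicts $\varepsilon_n\le\varepsilon^+$ and proves \eqref{eq:main}.

\medskip\noindent\emph{Step 5: Spectral radii.}
The nonnegative matrix $C(k)$ has the positive eigenvector $(1,\lambda^{-1},\dots,\lambda^{1-m})$ with eigenvalue $\lambda=\lambda(k)$, so $\spr C(k)=\lambda(k)$. Let $P=C(k_n)\cdots C(k_1)$. Applying \eqref{eq:main} to $N$ copies of $k_1,\dots,k_n$ gives $m^2\|P^N\|_\infty\ge\prod_t\lambda(k_t)^N$. Take $N$th roots and let $N\to\infty$. \qed

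\subsection*{Proof of Theorem \ref{thm:share}}

We need two lemmas. The first handles partial quotas and uses a standard moment comparison from reliability theory. The second describes near-equality in Theorem \ref{thm:ineq} and is needed only for part (iii).

\begin{lemma}\label{lem:concave}
We have $r''<0$ on $(0,\infty)$. Hence there is a $c>0$ such that, for all $u\in[0,1]$,
\begin{equation}\label{eq:chord}
r\big(ua+(1-u)b\big)\ge\big(r(b)-r(a)\big)(f^*-u)+c\,u(1-u).
\end{equation}
\end{lemma}

\begin{proof}
The inverse function is $k(r)=m/\sum_{j=1}^me^{-jr}$. Let $J$ take the value $j\in\{1,\dots,m\}$ with probability proportional to $e^{-jr}$. Then $k'>0$ and $k''/k=2(\mathbb EJ)^2-\mathbb EJ^2$. For $0\le i<m$, the law of $J-i$ given $J>i$ is the law of $J$ given $J\le m-i$. Therefore $\Pr(J>i+j)\le\Pr(J>i)\Pr(J>j)$ for all $i,j\ge0$. Summing over $i$ and $j$ gives $\mathbb E[J(J+1)]/2\le(\mathbb EJ)^2$. So $k''>0$, and hence $r''<0$. The first term on the right of \eqref{eq:chord} equals $ur(a)+(1-u)r(b)$, and $r''$ is bounded away from $0$ on $[a,b]$. This gives \eqref{eq:chord}.
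\end{proof}

For a word $A$, define its \emph{excess} as $E(A)=\log Z-\sum_t\log\Lambda(A_t)$. By Theorem \ref{thm:ineq}, the excess is nonnegative.

\begin{lemma}\label{lem:rigid}
Let $m\ge2$ and let $I\subset(0,\infty)$ be a compact interval. If a sequence of words $A\in I^n$, with $n\to\infty$, has $E(A)=o(n)$, then $\sum_{t<n}|A_{t+1}-A_t|=o(n)$.
\end{lemma}

\begin{proof}
Fix a compact interval $I'\subset(0,\infty)$ with $I$ in its interior. Constants below depend only on $I$, $I'$, and $m$. Write $\lambda_t=\Lambda(A_t)$ and $M_t=M(\lambda_t)$.

For words with letters in $I'$, the ratios of consecutive $x$'s are bounded above and away from $0$. This is because $x_1=m/A_1$ and $x_{t-1}\le A_tx_t\le(1+A_{t-1})x_{t-1}$ for $t\ge2$. The same holds for $y$. By \eqref{eq:cut}, all $z_t$ and $h_t$ are then bounded above and away from $0$.

An \emph{edit} at $t$ either repeats letter $t$ or replaces it by another element of $I'$. We claim that edits made more than $N$ positions before $t$ change the effect on $E$ of an edit at $t$ by an amount that tends to $0$, uniformly, as $N\to\infty$. To see this, align the two words at their right ends and let $x,x'$ be their forward sequences. Where the letters agree, $x'_i/x_i$ is a weighted average of the preceding $m$ such ratios, with weights at least some $c_0>0$. The range of these ratios over a window of length $m$ thus shrinks by a factor of at most $1-c_0^m$ every $m$ steps, and their minimum does not decrease. Their initial maximum is at most a constant times their minimum. So on the window $t-m,\dots,t-1$, the two sequences are proportional up to a factor that tends to $1$ as $N\to\infty$. By \eqref{eq:cut} at $t-1$, the values of $Z$ before and after the edit at $t$ are positive linear forms in this window, with coefficients that depend only on the letters from $t$ onward. The claim follows.

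Fix a small $\zeta>0$, and call $t$ \emph{improvable} if some edit at $t$ lowers $E$ by more than $\zeta$. Choose $N$ so that the error in the claim is at most $\zeta/2$. At least a fraction $1/(N+1)$ of the improvable positions can be chosen pairwise more than $N$ apart. Editing these from left to right lowers $E$ by at least $\zeta/2$ each time. The excess stays nonnegative, so there are at most $2(N+1)E(A)/\zeta=o(n)$ improvable positions.

At any other position, $Z^{(t)}/Z\ge e^{-\zeta}\lambda_t$. Moreover $|z_t-1/M_t|=O(\sqrt\zeta)$, because $E$ has derivative $1/M_t-z_t$ in $A_t$ and a bounded second derivative on $I'$. (Recall that $Z$ is affine in $1/A_t$ with nonnegative coefficients.) At such a position, \eqref{eq:dup} and \eqref{eq:M} give
\[
(m+1)\big(\bar h_t-z_t\lambda_t^{-m}\big)=1+z_t(\lambda_t-1)M_t-Z^{(t)}/Z\le O(\sqrt\zeta).
\]
Define the bounded quantities $\varphi_t=\log\big(\bar h_t/(z_t\lambda_t^{-m})\big)$ and $\psi_t=\log(\bar h_t/\hat h_t)\ge0$. Since $\zeta$ was arbitrary, we have shown that $\sum_t\max\{\varphi_t,0\}=o(n)$ and $\sum_t|z_t-1/M_t|=o(n)$. On the other hand, \eqref{eq:prod} says that $\sum_t(\varphi_t-\psi_t)\ge-mE(A)$. Hence $\sum_t|\varphi_t|$ and $\sum_t\psi_t$ are both $o(n)$.

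Numbers in a fixed compact subset of $(0,\infty)$ whose arithmetic and geometric means nearly agree are nearly equal. So for all but $o(n)$ positions $t$, each of $h_t,\dots,h_{t+m}$ is within $o(1)$ of
\[
\lambda_t^{-m}/M_t=\Big(\sum_{j=1}^mj\lambda_t^{m-j}\Big)^{-1}.
\]
For $m\ge2$, this is a continuous and strictly monotone function of $A_t$. The lists for $t$ and $t+1$ share the entry $h_{t+1}$. Therefore $A_{t+1}-A_t=o(1)$ for all but $o(n)$ positions, which proves the lemma.
\end{proof}

\noindent\emph{Part (i).}
By \eqref{eq:floor}, $\sum_{t\le T}r(k_t)\le\log(m^2/\delta)$ for all $T$. Given $\zeta>0$, Proposition \ref{prop:gap} and the continuity of $r$ provide a $d>0$ such that every policy with $\limsup_t(\pi^W_t-\pi^B_t)\le d$ satisfies
\[
r(k_t)\ge r\big(u_ta+(1-u_t)b\big)-\zeta\big(r(b)-r(a)\big)
\]
for all large $t$. Summing and using \eqref{eq:chord} gives $T(f^*-\bar u_T-\zeta)\le O(1)$. Hence $\liminf_T\bar u_T\ge f^*-\zeta$. For an equalizing policy this holds for every $\zeta$.

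\medskip\noindent\emph{Part (ii).}
Give $\mathbb R^2$ the inner product with weights $\sigma_B,\sigma_W$. Let $v_t$ be the distance from $(g^B_t,g^W_t)$ to $(\tilde\pi,\tilde\pi)$, and let $V_t=\max_{0\le i<m}v_{t-i}$.

Under parity, the map from reputations to outcomes has derivative $a$ times the identity at the steady-state. Under group-blind hiring, write $d\bar\pi=\sum_\mu\sigma_\mu\,d\pi^\mu$. The relations $d\eta=H_\pi\,d\pi^\mu+H_s\,ds^\mu$ and $\sum_\mu\sigma_\mu\,ds^\mu=0$ give $d\eta=H_\pi\,d\bar\pi$, and so
\[
dg^\mu=a\,d\bar\pi+b\,(d\pi^\mu-d\bar\pi).
\]
This derivative is self-adjoint with eigenvalues $a$ and $b$. Its norm is $\max\{a,b\}$, which also justifies the remark on $b<1$ in Section 3.1.

For each $\zeta>0$ there is therefore a neighborhood of the steady-state in which $v_t\le\frac km\sum_{j=1}^mv_{t-j}$, with $k=a+\zeta$ under parity and $k=b+\zeta$ under group-blind hiring. Compare $v_t$ with the solution $\lambda(k)^t$. As long as the market stays in the neighborhood, $N$ consecutive periods of one regime multiply $V$ by at most $e^{m|r(k)|+Nr(k)}$.

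Choose rationals $f_i\in(f^*,1)$ with $f_i\to f^*$. For each $i$, choose $\zeta_i>0$ such that
\[
f_i\,r(a+\zeta_i)+(1-f_i)\,r(b+\zeta_i)<0 .
\]
Let \emph{cycle $i$} consist of $f_iN_i$ periods of parity followed by $(1-f_i)N_i$ periods of group-blind hiring. Take $N_i$ so that both lengths are integers and the two factors above have product at most $1/2$. Then there is a $d_i>0$ with the following property: if cycle $i$ begins with $V\le d_i$, the market stays in the required neighborhood, $V\le1/i$ throughout, and $V$ is at least halved by the end.

Begin with enough periods of parity that $V\le d_1$ from every initial history. This is possible because $\Phi$ is a contraction. Then, for $i=1,2,\dots$, repeat cycle $i$ some number $n_i\ge1$ of times, chosen so that $2^{-n_i}d_i\le d_{i+1}$ and the total elapsed time exceeds $iN_{i+1}$. This calendar does not depend on the initial history, and $V_t\to0$ under it. At the ends of cycles, $\bar u_T\to f^*$ because $f_i\to f^*$. An unfinished cycle occupies a vanishing fraction of the elapsed time, so $\bar u_T\to f^*$ along all $T$.

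\medskip\noindent\emph{Part (iii).}
By Proposition \ref{prop:gap}, $k_t=u_ta+(1-u_t)b+o(1)$, and all the $k_t$ lie in a compact subset of $(0,\infty)$. Let $E_T$ be the excess of the word $(m/k_1,\dots,m/k_T)$. By \eqref{eq:floor}, $E_T+\sum_{t\le T}r(k_t)\le\log(m^2/\delta)$. Using \eqref{eq:chord} and $\bar u_T\to f^*$, we obtain
\[
E_T+c\sum_{t\le T}u_t(1-u_t)\le o(T).
\]
Both terms are nonnegative, so both are $o(T)$. Lemma \ref{lem:rigid} now gives $\sum_{t<T}|k_{t+1}-k_t|=o(T)$, and hence $\sum_{t\le T}|u_{t+1}-u_t|=o(T)$. \qed

\medskip\noindent\emph{Remark on moving wages.}
Suppose that both groups face a wage $w_t\to\tilde w$, and that Assumption \ref{as:H} and the monotonicity of $G$ hold at every wage. Suppose also that $H$ and $G$ are continuously differentiable, jointly with the wage, near a symmetric steady-state at $\tilde w$ with gains $0<a<1<b$. The first and third steps in the proof of Proposition \ref{prop:gap} compare the groups within a single period, so they are unchanged. The proof of part (i) then gives $\liminf_T\bar u_T\ge f^*$ along every path on which both reputations converge to that steady-state.

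\subsection*{Proof of Theorem \ref{thm:memory}}

Write $r_m$ for $r$ at window length $m$. Since $r_1(k)=\log k$, the formula for $f^*_1$ holds.

Let $X_m$ be uniform on $\{1,\dots,m\}/(m+1)$. Then $R_m(k)=(m+1)r_m(k)$ is the unique solution of $\mathbb Ee^{-RX_m}=1/k$. We may realize $X_m$ as the fraction of red balls after $m-1$ draws from a P\'olya urn that starts with one red and one black ball. This sequence is a martingale with nonzero increments. By Jensen's inequality, $\mathbb Ee^{-RX_{m+1}}>\mathbb Ee^{-RX_m}$ for $R\ne0$. Both sides decrease in $R$, so $R_{m+1}(k)>R_m(k)$ for $k\ne1$. Thus $R_m(b)>0$ increases with $m$, while $|R_m(a)|$ decreases. Hence
\[
f^*_m=\frac{R_m(b)}{R_m(b)+|R_m(a)|}
\]
is strictly increasing.

Since $X_m$ converges in law to the uniform distribution on $[0,1]$, we have $R_m(k)\to R(k)$. For $R>0$, the inequality $(1-e^{-R})/R\ge1/(1+R)$ holds, and it gives $R(b)\ge b-1$. Jensen's inequality gives $1/a\ge e^{|R(a)|/2}$, so $|R(a)|\le2\log(1/a)$. These two bounds give the stated estimate of the limit.

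If a constant intensity $u$ equalizes, then $k_t\to ua+(1-u)b$ by Proposition \ref{prop:gap}. By \eqref{eq:floor}, this limit is at most $1$, which means that $u\ge u_0:=(b-1)/(b-a)$. Finally, at $u=u_0\in(0,1)$ the left side of \eqref{eq:chord} is $r(1)=0$, so $f^*_m<u_0$. \qed

\end{document}
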